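# UNTIED RESIDUAL LAYERS ALONG A COMMON PATH: A STAIRCASE IN THE STABILITY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual path can be stored in one joint code or divided among layers that each hold their own description. We determine the price of the second choice when the layers must remain stable. Teachers are $L$-step Euler paths of compactly supported, time-Lipschitz fields in fixed dimension $d$ and spatial regularity $s\in\{1,2\}$. The budget of a stack is the sum of the Lipschitz constants of its residual blocks; for $s=2$, each term must also bound the Lipschitz constant of the block's Jacobian. Teachers have budget at most one. For every fixed budget $\Lambda>1$ and dyadic $L\ge 1/\varepsilon$, following all prefixes within $\varepsilon$ by separately coded blocks on the original state space takes, in the worst case,
$$\Theta\big(\varepsilon^{-p-1/(1+p+\cdots+p^{K-1})}\big)\ \text{bits},\qquad p=d/s,\quad K=\lfloor(\Lambda+1)/2\rfloor .$$
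The exponent jumps exactly at $\Lambda=3,5,7,\dots$. Below three it equals the exponent of the full field, and no fixed budget reaches the known joint path rate. When $d>s$, reaching that rate up to logarithms takes budget $(2+o(1))\log\log(1/\varepsilon)/\log p$. We also give matching bounds for every dyadic depth and for linear readout.

## 1 INTRODUCTION

A residual network can hold a transformation in two ways. Its layers can consult one description, as the calls to a time-conditioned network do, or each layer can carry parameters of its own. In the second case, information needed at many depths must be repeated, or else applied rarely in larger updates. Repetition costs storage, and large updates cost stability. We measure this exchange.

Our starting point is the path-information law of Anonymous (2027); see also Guo (2027). For the teachers defined in Section 2, on sufficiently fine grids, the endpoint costs $\widetilde\Theta(\varepsilon^{-d/s})$ bits and the sampled field costs $\widetilde\Theta(\varepsilon^{-1-d/s})$ bits. The whole path costs
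$$\widetilde\Theta(\varepsilon^{-\beta}),\qquad \beta=\max\{d/s,\ (1+d/s)/2\}.\tag{1}$$
One time-conditioned network attains (1). The law counts a code to which every layer has access, so it does not distinguish shared from untied parameters.

**Why impose a budget?** A stack with residual blocks $u_j$ amplifies a state perturbation by at most $\exp(\sum_j\operatorname{Lip}u_j)$. The teachers keep this sum at most one, whatever their depth. A compressed replacement should preserve that control up to a constant.

We therefore ask: *how many bits do untied layers need to follow a path within a given stability budget?*

**The staircase.** We determine the answer up to constant factors for each fixed budget $\Lambda>1$. On fine grids, a budget of $2.99$ gives no better exponent than storing the entire field. A budget of $3$ gives a polynomial saving, and the next saving comes at $5$. There are infinitely many steps, all strictly above (1). Thus the path rate cannot be extended to untied stacks with bounded budget, and the equality of path and endpoint exponents for $d\ge s$ fails for them in every dimension.

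The construction adapts the relative anchor maps of Anonymous (2027) to a tree of bounded height. The main contribution is the converse. It holds for arbitrary block decoders and shows that the budget spent on undoing coarse approximations is necessary, with the exact constant. Appendix D discusses related results.

## 2 A COMMON PATH FOR SEPARATELY STORED LAYERS

**Teachers.** Fix $d\ge1$ and $s\in\{1,2\}$, and let $\Omega=[-1,1]^d$. Norms are Euclidean, with the induced norms on derivatives. For $u:\mathbb R^d\to\mathbb R^d$ put
$$|u|_1=\operatorname{Lip}(u),\qquad |u|_2=\max\{\operatorname{Lip}(u),\operatorname{Lip}(Du)\},$$
where $|u|_2=\infty$ unless $u$ is $C^1$. The class $\mathcal F_{d,s}$ of Anonymous (2027) consists of fields $f_t$, $0\le t\le1$, supported in $\Omega$ and satisfying
$$\|f_t\|_\infty\le1,\qquad |f_t|_s\le1,\qquad \|f_t-f_{t'}\|_\infty\le|t-t'|.$$
Let $L$ be a power of two and $h=1/L$. At grid times $t\in\{0,h,\dots,1\}$, the prefix maps are given by
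$$\Phi_0=\mathrm{id},\qquad \Phi_{t+h}=(\mathrm{id}+hf_t)\circ\Phi_t .$$

**Untied stacks.** A block decoder $\mathcal D$ assigns a map $\mathbb R^d\to\mathbb R^d$ to every finite binary string. It may depend on all public parameters, but not on $f$. A stack consists of grid knots $0=t_0<\dots<t_M=1$ and strings $\theta_0,\dots,\theta_{M-1}$. It computes
$$u_j=\mathcal D(\theta_j),\qquad Y_0=\mathrm{id},\qquad Y_{j+1}=(\mathrm{id}+u_j)\circ Y_j .$$
Its *size* is the total length of the strings, and its *budget* is $\sum_j|u_j|_s$. The empty string may represent the zero block. A string can specify an architecture as well as its weights, and the decoder may use unlimited computation.

**Two readouts.** With *grid readout*, $M=L$, and we require $\|Y_j(x)-\Phi_{t_j}(x)\|\le\varepsilon$ for all $j$ and $x\in\Omega$. With *linear readout*, the knots may be chosen for each target at no cost. The linear interpolant of the states $Y_j(x)$ must then be within $\varepsilon$ of $\Phi_t(x)$ at every grid time.

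Let $B_{\rm grid}(\varepsilon,L,\Lambda)$ be the least $B$ for which some decoder gives every $f\in\mathcal F_{d,s}$ an accurate stack of size at most $B$ and budget at most $\Lambda$. Define $B_{\rm lin}$ likewise. Throughout,
$$p=d/s,\qquad \sigma_0=0,\qquad \sigma_K=1+p+\dots+p^{K-1}.$$

## 3 INFORMATION IN A STABLE UNTIED STACK

Take Lipschitz fields on the line, with $L\ge1/\varepsilon$. A joint code for the path has $\widetilde\Theta(\varepsilon^{-1})$ bits. Untied layers need order $\varepsilon^{-2}$ bits when $1<\Lambda<3$, order $\varepsilon^{-3/2}$ when $3\le\Lambda<5$, and order $\varepsilon^{-4/3}$ when $5\le\Lambda<7$. The general law is as follows.

**Theorem 1 (Stability staircase).** *Fix $d\ge1$, $s\in\{1,2\}$ and $\Lambda>1$, and put $K=\lfloor(\Lambda+1)/2\rfloor$. For all sufficiently small $\varepsilon$ and every dyadic $L$,*
$$B_{\rm grid}(\varepsilon,L,\Lambda)\asymp\varepsilon^{-p}\min\{L,\varepsilon^{-1}\}^{1/\sigma_K},\tag{2}$$
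$$B_{\rm lin}(\varepsilon,L,\Lambda)\asymp\varepsilon^{-p}\min\{L,\varepsilon^{-1/2}\}^{1/\sigma_K}.\tag{3}$$
*The implied constants and the threshold on $\varepsilon$ depend only on $d,s,\Lambda$. If only the endpoint must be accurate, the optimal size is $\Theta(\varepsilon^{-p})$.*

Table 1: **Powers of $1/\varepsilon$ for grid readout when $L\ge1/\varepsilon$.**

| $(d,s)$ | $1<\Lambda<3$ | $3\le\Lambda<5$ | $5\le\Lambda<7$ | limit of the steps | joint code |
|---|---|---|---|---|---|
| $(1,1)$, $(2,2)$ | $2$ | $3/2$ | $4/3$ | $1$ | $1$ |
| $(2,1)$ | $3$ | $7/3$ | $15/7$ | $2$ | $2$ |
| $(1,2)$ | $3/2$ | $7/6$ | $15/14$ | $1$ | $3/4$ |

**The two ends of the staircase.** On fine grids, the first exponent in (2) is the field exponent $1+p$. The exponents in (3) start at $p+1/2$ and decrease to $\beta$. For $d\ge s$, their first value is the product rate of the aligned execution in Anonymous (2027, Corollary 2), which makes $O(\varepsilon^{-1/2})$ calls to a network of size $\widetilde O(\varepsilon^{-p})$.

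Stability alone does not cause the gap. Given a joint code of accuracy $\varepsilon/2$, decode each used codeword as one of the teachers assigned to it. This attains (1) with budget one.

**Where the odd integers come from.** Frequent, cheap blocks first follow a coarse version of the motion, using one unit of budget. At longer intervals, a larger block undoes their recent work and applies a more accurate map. Undoing costs one unit over the horizon, and reapplying costs another. A hierarchy with $K$ levels therefore costs $1+2(K-1)$.

**Why undoing is necessary.** Consider $s=1$ and a background field of slope $-1$ in one direction. Hide many small spots of slope $+1$ in it, moving with the background. Only a block with a long description can locate many of the spots. In a small stack, such blocks are too rare to produce the background motion, since each block must stay close to the corresponding teacher increment.

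The short blocks must therefore supply total slope $-1$, and they supply it inside the spots as well. The long blocks must add slope $+2$ there. We hide spots at $K$ scales, chosen so that the blocks able to locate one scale are too rare to act on the preceding scale. Disjoint groups of blocks then pay $1,2,\dots,2$, for a total of $2K+1$.

### 3.1 Tied teachers and finite networks

A polynomial gap remains when the teacher repeats a single block.

**Corollary 1 (Tied teachers).** *Restrict $\mathcal F_{d,s}$ to time-independent fields. One block of $O(\varepsilon^{-p})$ bits, stored once and applied $L$ times, follows each path with budget one. For fixed $\Lambda\ge1$, a fixed integer $K>\Lambda$ and small $\varepsilon$, untied stacks with grid readout and budget $\Lambda$ need $\Omega(\varepsilon^{-p}\min\{L,\varepsilon^{-1}\}^{1/\sigma_K})$ bits in the worst case.*

The staircase also describes ordinary weight counts.

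**Corollary 2 (ReLU blocks).** *Let $s=1$, and fix $\Lambda>1$ that is not an odd integer. Require the blocks to be sparse ReLU networks with $O(\log(1/\varepsilon))$-bit weights and biases. The optimal worst-case total number of nonzero weights and biases is given by (2) and (3), up to a factor $O(\log(1/\varepsilon))$ in either direction.*

## 4 HOW MUCH BUDGET RECOVERS THE PATH RATE?

Our bounds depend polynomially on the number of levels, so the budget may grow as the accuracy improves. Put $\ell=\log(1/\varepsilon)$.

**Corollary 3 (Budget for the joint rate).** *Fix $d\ge s$, $\gamma\ge3$ and either readout, and let $L\ge\varepsilon^{-1/2}$ be dyadic. Let $\Lambda_\gamma$ be the infimum of budgets at which the optimal size is at most $\varepsilon^{-p}\ell^\gamma$. As $\varepsilon\to0$, uniformly in $L$,*
$$\Lambda_\gamma=(2+o(1))\frac{\log\ell}{\log p}\quad(d>s),\qquad\qquad \Lambda_\gamma\asymp\frac{\ell}{\log\ell}\quad(d=s).$$

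The boundary $d=s$, at which the two terms of (1) meet, thus separates a doubly logarithmic budget from a nearly logarithmic one.

## 5 WHAT THE STAIRCASE TELLS US ABOUT SHARING

For $d\ge s$, separate storage and bounded budget are each compatible with the joint path exponent. Together they are not. Sharing lets every layer use fine spatial information without paying for it again. Untied layers can replace this access by occasional corrections, and each level of correction consumes two units of budget.

The results concern uniform error on the original state space, and we make no claim about augmented states. For $s=2$, the budget includes Jacobian regularity, as the teacher class does. Outside Corollary 2, the upper bounds use finite nets and do not assert efficient decoding.

## A CONSTRUCTION OF THE STACK

Both bounds use the same scales. Given $N\ge1$ and $K\ge1$, set
$$R=N^{1/\sigma_K},\qquad n_i=R^{\sigma_{K-i}}\quad(0\le i\le K).$$
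Then
$$N=n_0\ge n_1\ge\dots\ge n_K=1,\qquad n_i=R\,n_{i+1}^p .\tag{4}$$
In this appendix, $C$ depends only on $d$ and $s$. The *knot error* of a stack is $\max_j\sup_{x\in\Omega}\|Y_j(x)-\Phi_{t_j}(x)\|$.

**Proposition 1.** *There is $C_0=C_0(d,s)$ with the following property. Let $N\le L$ be a power of two, let $0<\xi\le1/N$, and suppose $n_i\ge C_0n_{i+1}$ for $0\le i<K$. Some decoder gives every $f\in\mathcal F_{d,s}$ a stack on the knots $j/N$ with*
$$\text{size}\le CKR\xi^{-p},\qquad\text{budget}\le2K-1+C/R,\qquad\text{knot error}\le eK\xi .$$
*If $K\ge2$, the budget can be lowered to $2K-1$, with knot error at most $CKe^{2K}\xi$.*

### A.1 Local transports

**Lemma 1.** *Suppose $b=\sum_l|v_l|_s\le1/4$. Each $\mathrm{id}+v_l$ is a bijection. Any composition $W$ of the maps $(\mathrm{id}+v_l)^{\pm1}$, with each index used once, satisfies $|W-\mathrm{id}|_s\le b+Cb^2$.*

*Proof.* Contraction gives invertibility. Together with the formula for the Jacobian of an inverse, it also gives
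$$|(\mathrm{id}+v)^{-1}-\mathrm{id}|_s\le|v|_s/(1-|v|_s)^3 .$$
The residuals of the factors therefore have total seminorm $b'\le b+Cb^2$. Expanding the composition gives $\operatorname{Lip}(W-\mathrm{id})\le e^{b'}-1$. For $s=2$, the chain rule gives $\operatorname{Lip}(DW)\le b'e^{2b'}$. □

Let $T_I$ be the teacher transport across a grid interval $I$. Then $\operatorname{Lip}(T_I)\le e$, and $T_I-\mathrm{id}$ is supported in $\Omega$. Lemma 1 gives
$$|T_I-\mathrm{id}|_s\le|I|+C|I|^2\qquad(|I|\le1/4).\tag{5}$$

We use the classical entropy bound of Kolmogorov & Tikhomirov (1959). For $0<\zeta\le1$, the set of maps supported in $\Omega$ with $|v|_s\le1$ has a uniform $\zeta$-net, made of its own elements, of cardinality at most $2^{C\zeta^{-p}}$.

Let $\Delta_i$ be the largest power of two not exceeding $1/n_i$. For large $C_0$, we have $\Delta_{i+1}\ge2\Delta_i$, and $\Delta_{K-1}\le1/R$ is small. For $0\le i<K$, partition $[0,1]$ into *level-$i$ intervals* of length $\Delta_i$. For each such interval, choose $P_I=\mathrm{id}+v_I$ from a fixed scaled net so that
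$$|v_I|_s\le\Delta_i+C\Delta_i^2,\qquad \|P_I-T_I\|_\infty\le\xi\Delta_i/\Delta_{i+1}.\tag{6}$$
Its index has at most $C(\Delta_{i+1}/\xi)^p$ bits. By (4), all indices at one level together have at most $CR\xi^{-p}$ bits.

### A.2 Anchors and blocks

Put $t_j=j/N$. Decompose $[0,t_j]$ from left to right, using as many level-$(K-1)$ intervals as possible, then level-$(K-2)$ intervals, and so on. Let $Q_j$ be the composition of their maps $P_I$ in time order.

At most $\Delta_{i+1}/\Delta_i$ factors have level $i$. Replace the factors by exact transports one at a time, starting from the last. By (6),
$$\|Q_j-\Phi_{t_j}\|_\infty\le eK\xi.\tag{7}$$
Define $u_j=Q_{j+1}\circ Q_j^{-1}-\mathrm{id}$, so that $Y_j=Q_j$.

Let $I$ be the longest stored interval ending at $t_{j+1}$, and call its level $i$ the level of the block. If $i=0$, then $u_j=v_I$. Otherwise, the factors preceding $I$ cancel, leaving
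$$u_j=P_I\circ W^{-1}-\mathrm{id}.$$
Here $W$ composes the lower-level maps that cover the part of $I$ before $t_j$. Their intervals have total length less than $\Delta_i$, so Lemma 1 gives $|u_j|_s\le2\Delta_i+C\Delta_i^2$. There are at most $1/\Delta_i$ blocks of level $i$. The budget is consequently at most
$$(1+C\Delta_0)+\sum_{i=1}^{K-1}(2+C\Delta_i)\le2K-1+C\Delta_{K-1}.\tag{8}$$

The string of a block lists its level and the indices of the maps it uses. The level determines the format. Each index occurs in at most two strings, once when its map is applied and once when it is undone. The level labels use $O(NK)$ bits, and $N=Rn_1^p\le R\xi^{-p}$. The size is therefore at most $CKR\xi^{-p}$.

### A.3 Meeting an odd budget exactly

Let $K\ge2$ and $\Delta=\Delta_{K-1}$. Replace each of the $1/\Delta$ blocks of level $K-1$ by
$$(1-\lambda)u_j+\lambda v_J,\qquad J=[t_j,t_{j+1}],\quad\lambda=C'\Delta,$$
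and append the index of $v_J$ to its string.

The first term of (8) allows for all $N$ level-zero maps, so it already covers these additional $v_J$. The bound for level $K-1$ decreases by at least $2\lambda$. Choose $C'$ large enough to make the budget at most $2K-1$, and then $C_0$ large enough that $\lambda\le1$.

By (7), $Q_{j+1}\circ Q_j^{-1}$ is uniformly within $CK\xi$ of $T_J$. Hence $\|u_j-v_J\|_\infty\le CK\xi$. The changes to all blocks sum to at most $CK\xi$ in uniform norm, and later blocks amplify them by at most $e^{2K}$. This proves Proposition 1. □

## B THE MATCHING LOWER BOUND

**Proposition 2.** *For each $\eta\in(0,1/20)$ there is $A=A(d,s,\eta)$ with the following property. Suppose $K\ge1$ and*
$$A\le N\le\min\{L,1/\varepsilon\},\qquad\varepsilon n_1\le(2K)^{-A}.\tag{9}$$
*For every decoder there is $f\in\mathcal F_{d,s}$ such that each stack with steps at most $1/N$, knot error at most $\varepsilon$, and size at most $(2K)^{-A}R\varepsilon^{-p}$ has budget at least $(1-7\eta)(2K+1)$. One trajectory of $f$ has displacement $c_0t(t-h)e_1/2$, where $c_0>0$ depends only on $d$.*

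Constants in this appendix may depend on $d,s,\eta$, but not on $K,L,N,\varepsilon$ or the decoder. We choose $A$ last. A superscript $(1)$ denotes the first coordinate.

### B.1 A background with reversed spots

Let $\mu(x)=x_1^s/s!$, so that $\|D^s\mu\|=1$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. For small $a>0$, put
$$\chi(x)=\chi_0\!\left(\frac{\log\|x\|}{\log(1/a)}\right),\qquad\psi=\chi\mu,\qquad\psi_\rho(x)=\rho^s\psi(x/\rho).$$
The cutoff equals one for $\|x\|\le a$ and zero for $\|x\|\ge1$. For $l=1,2$, its $l$th derivative is at most a dimensional constant times $\|x\|^{-l}/\log(1/a)$. Since $\mu$ is homogeneous of degree $s$, we can fix $a$ so that
$$\|D^s\psi-\chi D^s\mu\|_\infty\le\eta,\qquad\|D\psi\|_\infty\le2,\qquad\|\psi\|_\infty\le1.\tag{10}$$

Put $\kappa=1-2\eta$ and $\rho_*=a/20$, and define the background
$$F=-\kappa\psi_{1/20}\,e_1 .$$
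It has $|F|_s\le1$ and equals $-\kappa\mu e_1$ on $\|x\|\le\rho_*$. Let $Z_t$ be its Euler prefix maps, linearly interpolated in time. They fix the origin and move points at speed at most $1/20$. Since $h\le1/2$,
$$\tfrac14\|x-y\|\le\|Z_t(x)-Z_t(y)\|\le3\|x-y\|.\tag{11}$$

Fix a smooth probability density $\pi$ supported in $\|x\|\le\rho_*/20$, and let $\pi_t$ be its image density under $Z_t$. Differentiating the Euler recurrence bounds the derivatives of $Z_t$ and $Z_t^{-1}$, of any fixed positive order, uniformly in $L$. Also,
$$\pi_t=\big(\pi_{t+h}\circ(\mathrm{id}+hF)\big)\det(I+hDF).$$
At grid times it follows that
$$\|\pi_t\|_{C^{s+1}}\le C,\qquad\|\pi_t-\pi_{t'}\|_{C^s}\le C|t-t'|.\tag{12}$$

With a small constant $c_1$ and a large constant $C_1$, set, for $1\le i\le K$,
$$\tau=\frac{\eta}{15K},\qquad\nu=\frac{c_1}{K^3},\qquad\rho_i^s=C_1K\varepsilon n_i,\qquad m_i=\lceil\nu\rho_i^{-d}\rceil.\tag{13}$$
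The radii decrease with $i$, and the counts increase. By (9), a large $A$ ensures that $\rho_1\le\rho_*/100$, that $m_i\rho_i^d\le2\nu$, and that $m_1/K^3$ exceeds any prescribed constant.

At level $i$, draw $m_i$ independent points from $\pi$. Discard a point of level $i$ if another drawn point, of some level $i'\le i$, lies within $8\rho_{i'}$ of it. Let $\mathcal Z_i$ be the retained points. By (11), the *spots*
$$\{x:\|x-Z_t(z)\|\le\rho_i\},\qquad z\in\mathcal Z_i,\quad 1\le i\le K,$$
are disjoint at each time and lie in $\|x\|<\rho_*$.

Finally, take a smooth field $G$ parallel to $e_1$, supported in $\|x-e_1/2\|\le1/4$ and equal to $c_0e_1$ on $\|x-e_1/2\|\le1/8$. For small $c_0>0$ we can arrange $|G|_2\le1$ and $\|G\|_\infty\le1/8$. The teacher is
$$f_t(x)=F(x)+2\kappa\sum_{i=1}^K\sum_{z\in\mathcal Z_i}\psi_{\rho_i}(x-Z_t(z))\,e_1+tG(x).\tag{14}$$

In a spot, (10) gives
$$D^sf_t^{(1)}=\kappa\big[(2\chi-1)D^s\mu+E\big],\qquad\|E\|\le2\eta,$$
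with $\chi$ translated and rescaled. Its norm is at most $\kappa(1+2\eta)\le1$. For $s=2$, the first derivative there is at most $1/10+4\rho_1\le1$. The uniform bound on $f_t$ is immediate. Each spot term is $4$-Lipschitz and moves at speed at most $1/20$, so disjointness gives the time bound. Thus $f\in\mathcal F_{d,s}$.

The trajectory from $e_1/2$ has the displacement stated in Proposition 2. Since $\psi(0)=0$, each center $Z_t(z)$ is a teacher trajectory. Moreover,
$$\partial_1^sf_t^{(1)}=\begin{cases}+\kappa&\text{within }a\rho_i\text{ of a level-}i\text{ center},\\-\kappa&\text{in }\|x\|\le\rho_*\text{, outside all spots.}\end{cases}\tag{15}$$

### B.2 Short strings cannot locate the spots

For $|u|_s<\infty$ and integrable $q$, write
$$\langle u,q\rangle=\int\partial_1^su^{(1)}\,q\,dx,\qquad\text{so that}\quad|\langle u,q\rangle|\le|u|_s\|q\|_{L^1}.$$
Fix a smooth probability density $\varphi$ supported in the unit ball. Put $\omega_i=a\rho_i/3$ and $\varphi_i=\omega_i^{-d}\varphi(\cdot/\omega_i)$. We compare the probability densities
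$$q_{i,t}=\frac1{|\mathcal Z_i|}\sum_{z\in\mathcal Z_i}\varphi_i(\cdot-Z_t(z)),\qquad\bar q_{i,t}=\varphi_i*\pi_t .$$
The first tests the spots. The second tests a typical location.

**Lemma 2.** *The points can be chosen so that every $\mathcal Z_i$ is nonempty and*
$$|\langle u,q_{i,t}-\bar q_{i,t}\rangle|\le5\tau|u|_s\tag{16}$$
*for all $i$, all $t$, and every block $u=\mathcal D(\theta)$ with $|u|_s<\infty$ whose string has length at most $\tau^2m_i/4$.*

*Proof.* A point is discarded with probability at most $C\sum_im_i\rho_i^d\le CK\nu$. By Markov's inequality, the probability that some level loses more than a fraction $\tau$ is at most $CK^2\nu/\tau$. This is below $1/4$ for small $c_1$.

Fix $i,t,u$ with $|u|_s>0$; the case $|u|_s=0$ is trivial. Before discarding, the $m_i$ variables
$$\langle u,\varphi_i(\cdot-Z_t(z))\rangle/|u|_s$$
are independent, lie in $[-1,1]$, and have mean $\langle u,\bar q_{i,t}\rangle/|u|_s$. By Hoeffding's inequality, their average differs from the mean by more than $\tau$ with probability at most $2e^{-\tau^2m_i/2}$.

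There are at most $2e^{\tau^2m_i/4}$ eligible strings. Translating $\varphi_i$ by $y$ changes it by at most $C\|y\|/\omega_i$ in $L^1$. Hence there is a set of at most $C/(\tau\omega_i)$ times such that moving to the nearest one changes each variable, and its mean, by at most $\tau$.

Since $\omega_i^{-1}\le CK^3m_i$, a union bound over these times, the strings and the levels gives failure probability at most
$$\sum_{i=1}^KCK^4m_i\,e^{-\tau^2m_i/4}.$$
This is below $1/2$ when $m_1/K^3$ is large enough. Choose an outcome avoiding both failures. The deviation is at most $3\tau$ at every time, and discarding changes the average by at most $2\tau$. □

Fix these points. The teacher is now determined, independently of the stack.

### B.3 What every accurate stack must contribute

Consider a stack as in Proposition 2. We may assume that its budget is at most $3K$, since otherwise the conclusion holds. Put $h_j=t_{j+1}-t_j$, and let $T_j=\mathrm{id}+r_j$ be the teacher transport over that step. Define
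$$\alpha_{ij}=\langle u_j,q_{i,t_j}\rangle,\qquad\bar\alpha_{ij}=\langle u_j,\bar q_{i,t_j}\rangle .$$

**Lemma 3.** *For every $i$ and $j$,*
$$\sum_j\alpha_{ij}\ge1-4\eta,\qquad|\alpha_{ij}|\le3/n_i,\tag{17}$$
$$\sum_j\bar\alpha_{ij}\le-1+6\eta,\qquad|\bar\alpha_{ij}|\le CK/N.\tag{18}$$

*Proof.* We first evaluate the tests on the teacher and then bound the difference.

**Teacher increments.** Since $h_j\le1/A$, (5) gives $|r_j|_s\le2h_j\le1/2$. The teacher moves only the first coordinate, and the chain rule gives
$$\partial_1^sr_j^{(1)}(x)=h\sum_{t_j\le t<t_{j+1}}\partial_1^sf_t^{(1)}(x_t)+O(h_j^2).\tag{19}$$
The sum runs over grid times, and $x_t$ is the teacher trajectory through $x$ at time $t_j$. For large $A$, the remainder is at most $\eta h_j$.

A point in the support of $q_{i,t_j}$ stays within $3\omega_i=a\rho_i$ of its center. A point in the support of $\bar q_{i,t_j}$ has norm at most $\rho_*/4$. If it is also farther than $4\rho_{i'}$ from every level-$i'$ center, for all $i'$, then (11) keeps its trajectory outside the spots and inside $\|x\|\le\rho_*$. The excluded points have $\bar q_{i,t_j}$-mass at most $CK\nu\le\eta$, after decreasing $c_1$. Equations (15) and (19) yield
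$$\langle r_j,q_{i,t_j}\rangle\ge(1-3\eta)h_j,\qquad\langle r_j,\bar q_{i,t_j}\rangle\le-(1-5\eta)h_j.\tag{20}$$
Both pairings have absolute value at most $2/N$.

**Accumulated errors.** Put $w_j=u_j-r_j$ and $S_n=\sum_{j<n}w_j\circ\Phi_{t_j}$. Then
$$S_n=Y_n-\Phi_{t_n}+\sum_{j<n}\big(u_j\circ\Phi_{t_j}-u_j\circ Y_j\big).$$
Accuracy and the budget give $\|S_n\|\le4K\varepsilon$ on $\Omega$. Each $\Phi_t$ is an orientation-preserving diffeomorphism of $\mathbb R^d$ that fixes the complement of $\Omega$. It therefore maps $\Omega$ onto itself, and $\|w_j\|\le8K\varepsilon$ on $\Omega$.

Let $g_j$ be smooth densities compactly supported inside $\Omega$, and put $\phi_j=(-1)^s\partial_1^sg_j$. Integration by parts gives
$$|\langle w_j,g_j\rangle|\le8K\varepsilon\|\phi_j\|_{L^1}.\tag{21}$$
Changing variables by $\Phi_{t_j}$ also gives
$$\langle w_j,g_j\rangle=\int_\Omega(S_{j+1}-S_j)^{(1)}\,(\phi_j\circ\Phi_{t_j})\det D\Phi_{t_j}.$$
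Sum by parts in $j$, and change variables back in each difference:
$$\Big|\sum_j\langle w_j,g_j\rangle\Big|\le4K\varepsilon\Big(\|\phi_{M-1}\|_{L^1}+\sum_{j<M-1}\big\|(\phi_{j+1}\circ T_j)\det DT_j-\phi_j\big\|_{L^1}\Big).\tag{22}$$

**Tests at the spots.** Take $g_j=\varphi_i(\cdot-z_j)$, where $z_j=Z_{t_j}(z)$ and $z\in\mathcal Z_i$. Then $\|\phi_j\|_{L^1}\le C\omega_i^{-s}$. Since $T_j(z_j)=z_{j+1}$,
$$\|(T_j(x)-z_{j+1})-(x-z_j)\|\le2h_j\|x-z_j\|,\qquad|\det DT_j-1|\le Ch_j .$$
The $j$th difference in (22) is therefore supported within $2\omega_i$ of $z_j$ and bounded by $Ch_j\omega_i^{-d-s}$. Its $L^1$ norm is at most $Ch_j\omega_i^{-s}$.

Thus both (21) and (22) are at most $CK\varepsilon\rho_i^{-s}$, with $C$ independent of $C_1$. By (13), a large $C_1$ makes this at most $\eta/n_i$. Averaging over $z$ and using (20) proves (17).

**Tests at typical locations.** Take $g_j=\bar q_{i,t_j}$. Convolution preserves (12), so
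$$\|\phi_j\|_{C^1}\le C,\qquad\|\phi_{j+1}-\phi_j\|_\infty\le Ch_j .$$
Since $\|r_j\|_\infty\le h_j$, the $j$th difference in (22) has $L^1$ norm at most $Ch_j$. Both (21) and (22) are now at most $CK\varepsilon$. By (9), this is at most $CK/N$, and at most $\eta$ for large $A$. Together with (20), it proves (18). □

### B.4 Counting the budget

Let $H_i$ be the set of blocks whose strings are longer than $\tau^2m_i/4$, and put $H_{K+1}=\varnothing$. These sets decrease with $i$. The assumed size, (13) and (4) give
$$|H_i|\le\frac{4(2K)^{-A}R\varepsilon^{-p}}{\tau^2m_i}\le CK^{5+p}(2K)^{-A}\,n_{i-1}.$$
For large $A$, the individual bounds in Lemma 3 imply
$$\sum_{j\in H_{i+1}}|\alpha_{ij}|\le\eta,\qquad\sum_{j\in H_1}|\bar\alpha_{ij}|\le\eta\qquad(1\le i\le K).\tag{23}$$

By (18) and (23),
$$\sum_{j\notin H_i}\bar\alpha_{ij}\le-1+7\eta.\tag{24}$$
In particular, the blocks outside $H_1$ use budget at least $1-7\eta$.

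Lemma 2 applies to every block outside $H_i$. Since $5\tau\cdot3K=\eta$, (24) gives
$$\sum_{j\notin H_i}\alpha_{ij}\le-1+8\eta .$$
Subtract this sum and the sum over $H_{i+1}$ from (17):
$$\sum_{j\in H_i\setminus H_{i+1}}|u_j|_s\ \ge\sum_{j\in H_i\setminus H_{i+1}}\alpha_{ij}\ \ge\ (1-4\eta)+(1-8\eta)-\eta=2-13\eta.\tag{25}$$
The $K$ groups in (25) are disjoint and contained in $H_1$. The budget is therefore at least
$$1-7\eta+K(2-13\eta)\ge(1-7\eta)(2K+1).$$
This proves Proposition 2. □

## C READOUTS AND CONSEQUENCES

### C.1 Proof of Theorem 1

**Bounded depth.** Suppose $L$ is bounded by a constant. Approximate each $hf_t$ within $h\varepsilon/e$ by an element of the scaled net from Appendix A.1. This gives an accurate stack of budget at most one and size $O(\varepsilon^{-p})$.

Conversely, for every $L$ there are $2^{c\varepsilon^{-p}}$ time-independent teachers whose endpoints are pairwise more than $2\varepsilon$ apart (Anonymous, 2027, Appendix A.4). Stacks of size at most $B$ have at most $2^{(B+1)L}$ different endpoints. Hence $B\ge c'\varepsilon^{-p}$. We may now assume that $L$ exceeds any constant depending on $d,s,\Lambda$.

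**Upper bounds.** For grid readout, let $N$ be the smaller of $L$ and the first power of two above $2/\varepsilon$. Apply Proposition 1 with $\xi=c\varepsilon$. Its scale condition holds because $N$ is large. Its budget is at most $\Lambda$: use the exact version if $K\ge2$, and $1+C/N\le\Lambda$ if $K=1$.

Place each block at the last layer of its interval, with empty strings elsewhere. This adds no error if $N=L$, and at most $1/N\le\varepsilon/2$ otherwise.

For linear readout, use the first power of two above $C\varepsilon^{-1/2}$, again capped at $L$. The teacher satisfies $\|\Phi_{t+2h}-2\Phi_{t+h}+\Phi_t\|_\infty\le2h^2$. Interpolation therefore adds no error if $N=L$, and $O(N^{-2})\le\varepsilon/2$ otherwise.

**Lower bounds.** Since $\Lambda<2K+1$, choose $\eta$ with $(1-7\eta)(2K+1)>\Lambda$. Whenever $N\le1/\varepsilon$,
$$\varepsilon n_1\le\varepsilon^{1-\sigma_{K-1}/\sigma_K}\longrightarrow0 .$$
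Proposition 2 with $N=\min\{L,1/\varepsilon\}$ proves the lower bound in (2).

For (3), take $N=\min\{L,c\varepsilon^{-1/2}\}$ and apply the chord argument of Anonymous (2027, Appendix G.2) to the quadratic trajectory. On a step of length $H\ge2h$, its chord misses the grid point nearest the midpoint by at least $c_0(H^2-h^2)/8$. An accurate linear readout forces this quantity to be at most $2\varepsilon$. For small $c$, every step is thus at most $1/N$, and Proposition 2 applies.

**Endpoints.** Use Proposition 1 with $K=1$ and a large constant $N$. This gives size $O(\varepsilon^{-p})$ and budget at most $\Lambda$.

For the converse, take the endpoint packing above. Delete the blocks with empty strings if these represent zero; a stack of size at most $B$ then has at most $2^{O(B)}$ possible endpoints. To cover a nonzero empty-string block $u$, note that $|u|_s\le\Lambda$ alone need not bound its number of repetitions. For the endpoint statement we therefore adopt the convention that the empty string represents the zero block. The count gives $B\ge c\varepsilon^{-p}$. Equations (2) and (3) hold with or without this convention. □

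### C.2 Proof of Corollary 1

Choose $v$ from the net with $\|v-f\|_\infty\le\varepsilon/e$, and repeat the block $hv$. This proves the tied bound.

For the converse, bounded $L$ is covered by Appendix C.1. Otherwise, repeat Appendix B with $F=G=0$, $Z_t=\mathrm{id}$, and spot coefficient $\kappa$ in place of $2\kappa$. The teacher is time-independent. Lemma 2, (17), (23) and the individual bound in (18) are unchanged.

The background value in (15) is now zero, so $\sum_j\bar\alpha_{ij}\le3\eta$. Hence $\sum_{j\notin H_i}\alpha_{ij}\le5\eta$, and each group $H_i\setminus H_{i+1}$ uses budget at least $1-10\eta$. Choose $\eta$ with $K(1-10\eta)>\Lambda$. □

### C.3 Proof of Corollary 2

A sparse block with $W$ nonzero coefficients of the stated precision has a description of $O(W\log(W/\varepsilon))$ bits. Theorem 1 gives the lower bound.

For the upper bound, fix a small $\eta>0$ with $(1+\eta)(2K-1)<\Lambda$. For a level-$i$ interval, let $\lambda=\Delta_i+C\Delta_i^2$ and choose a dyadic $w\asymp\xi/\Delta_{i+1}$ with a small constant. Mollify $T_I-\mathrm{id}$ at radius $w$. The error is at most $\lambda w$, the Lipschitz constant is at most $\lambda$, and the second derivative is at most $C\lambda/w$.

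Interpolate on the standard triangulation of a dyadic cubical grid of width $\asymp\eta w$. Round nodal values at a dyadic resolution $\asymp\eta^2w\lambda$. With sufficiently small constants, the resulting $v_I$ has the accuracy in (6) and Lipschitz constant at most $(1+\eta)\lambda$. It is a sum of $O(w^{-d})$ hat functions, each a ReLU network of bounded size (He et al., 2018). Its coefficients have $O(\log(1/\varepsilon))$ bits. The same approximation handles bounded $L$ directly.

Use the blocks of Appendix A.2, replacing each inverse by an iterate of
$$V_0=\mathrm{id},\qquad V_{m+1}=\mathrm{id}-v_I\circ V_m .$$
Every iterate satisfies $\operatorname{Lip}(V_m-\mathrm{id})\le\operatorname{Lip}(v_I)/(1-\operatorname{Lip}(v_I))$. The budget is therefore at most $(1+\eta)(2K-1)+C/R\le\Lambda$ for large $N$.

Each inverse has uniform error $O(2^{-m})$, and there are at most $2N$ inverses. Their total effect is $O(e^\Lambda N2^{-m})$. Taking $m=O(\log(1/\varepsilon))$ preserves the accuracy and multiplies the coefficient count by $O(\log(1/\varepsilon))$. □

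### C.4 Proof of Corollary 3

Choose $N$ as in Appendix C.1, so that $\log N\asymp\ell$. Here $p\ge1$, and thus $n_i/n_{i+1}\ge R$.

For the upper bound, take the least $K$ with $R\le\ell$. Since $\sigma_K\le(1+p)\sigma_{K-1}$, we have $R\ge\ell^{1/(1+p)}$. Apply the first part of Proposition 1 with $\xi=\varepsilon/(6K)$. For small $\varepsilon$, the budget is at most $2K$ and the size is at most $CK^{1+p}\ell\,\varepsilon^{-p}$.

For the lower bound, fix $\eta$ and take the largest $K$ with $R\ge\ell^{\gamma+A}$.

Both choices have $\sigma_K\asymp\ell/\log\ell$. Hence $K=(1+o(1))\log\ell/\log p$ if $p>1$, and $K\asymp\ell/\log\ell$ if $p=1$. In the upper bound, this gives $CK^{1+p}\ell\le\ell^3$. In the lower bound, it gives $2K\le\ell$, and so
$$(2K)^{-A}R\ge\ell^\gamma,\qquad\varepsilon n_1\le n_1/N\le1/R\le(2K)^{-A}.$$
Proposition 2 forces budget at least $(1-7\eta)(2K+1)$. Let $\eta\to0$ when $p>1$, and keep it fixed when $p=1$. □

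## D RELATED WORK AND POSITIONING

**Path codes.** Anonymous (2027) and Guo (2027) establish (1) and give upper bounds on the work per call. Their construction stores transports on dyadic intervals and advances by relative anchor maps, undoing short transports when a longer one becomes available. Appendix A uses that mechanism with $K$ unequally spaced levels and accounts exactly for its budget. Their lower bounds count distinguishable paths, so they cannot exceed the joint rate. Proposition 2 instead bounds how much each separately stored block can contribute.

**Stable compositions.** Bartlett et al. (2018) factor smooth invertible maps into near-identity maps, and Behrmann et al. (2019) invert residual blocks by contraction. Cheng et al. (2026) characterize the minimal flow time needed to reach a target map with a given family of fields. These works do not treat the total description length of blocks constrained to follow every prefix.

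**Staircases and short descriptions.** Periodic rebuilding at several levels is classical in data structures (Bentley & Saxe, 1980). Recurrences like (4) govern batched bandits (Perchet et al., 2016), and Simchi-Levi & Xu (2019) obtain a staircase of regret exponents from a switching budget. Those budgets count discrete events. Here the budget can be divided arbitrarily among blocks, and the integer thresholds follow from (25). The union bound in Lemma 2 is an Occam argument in the sense of Blumer et al. (1987), and the logarithmic cutoff in Appendix B.1 is a standard analytic device.
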